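# The Complexity of Approximate Invariants Through Small Test Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A group element is an approximate invariant of a neural network if it changes the output only slightly on every input. We ask whether a few inputs, chosen once for the network, can measure this change for all elements of a group $G$. We show that $O(t^2|G|^{1/t})$ inputs always suffice to within a factor $2t-1$, and that $\Omega(|G|^{1/t})$ inputs can be necessary for every factor below $2t+1$.

This tradeoff gives a threshold for the complexity of finding approximate invariants, a problem previously known to be NP-hard. For permutations of $n$ input bits, approximating the least error within a factor $n^{1-\delta}$ is $\Sigma_2^p$-hard for every $\delta>0$, while a factor $n$ is achievable in $\mathrm{ZPP}^{\mathrm{NP}}$. Invariants that may fail on $q$ inputs behave differently. All of their failures involve one common set of $O(q\log|G|)$ inputs, and such permutations can be found in $\mathrm{ZPP}^{\mathrm{NP}}$ with no approximation loss.

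**Keywords:** Neural Networks, Group Invariants, Polynomial Hierarchy, Teaching Sets

## 1. Introduction

How much of a network do we have to look at in order to know its symmetries? Ensign, Neville, Paul and Venkatasubramanian (2017) proved that it is NP-hard to find a nontrivial permutation of the input bits that leaves a network unchanged. Since trained networks are rarely perfectly symmetric, they also introduced two relaxations. An *approximate* invariant may change every output by a small amount. A *deficient* invariant may change a small number of outputs by any amount. They showed that both are NP-hard to find.

Both problems ask for *some* permutation that behaves well over *all* inputs, and NP-hardness leaves open whether the second quantifier matters. Random sampling will not remove it, because a permutation may fail on a vanishing fraction of the inputs. Storing one worst input for each permutation removes it, but takes $n!$ inputs.

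We therefore ask whether every network has a short list of inputs on which *every* group element shows roughly its worst behavior. The list may depend on the network, but not on the element being tested. We call such a list a *test set*.

### 1.1. Our Contributions

We determine the worst-case size of test sets for approximate invariants (Section 4). For every constant factor $K\ge1$ it is $\Theta(|G|^{1/t})$, where $t=\lfloor (K+1)/2\rfloor$. The upper bound holds for every finite group action and every metric on the labels. It extends to rotations with an additive error.

We then locate a complexity threshold (Section 5). Suppose that either some nontrivial permutation of the $n$ input bits has error at most $n^{-\alpha}$, or all of them have error at least $1/2$. Deciding which is $\Sigma_2^p$-hard for every $\alpha<1$, and is in $\mathrm{ZPP}^{\mathrm{NP}}$ for every $\alpha\ge1$. The same reduction shows that the problem $\text{APPROXFINDP}_\epsilon$ of Ensign et al. is $\Sigma_2^p$-hard for every fixed $\epsilon\in(0,1)$.

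Finally, we show that deficient invariants have small test sets with no loss at all, and can be found in $\mathrm{ZPP}^{\mathrm{NP}}$ (Section 6). Thus the two relaxations have different complexities unless the polynomial hierarchy collapses.

## 2. Related Work

Exact symmetries of circuits were studied by Borchert et al. (1998) and by Agrawal and Thierauf (2000). The latter proved that formula and circuit isomorphism are not $\Sigma_2^p$-complete unless the polynomial hierarchy collapses, and Xu (2026) adapted their argument to permutations of values. These results concern exact symmetries, which form a group. Approximate and deficient invariants are not closed under composition, and we know of no earlier bounds for them beyond NP-hardness and the evident two-quantifier upper bound. A comparable jump in complexity at a specific approximation factor occurs for VC dimension (Mossel and Umans, 2002).

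The closest predecessors of our test sets are halving arguments. Among any $N$ Boolean functions, one is identified by its values on $\log N$ inputs (see Kushilevitz et al., 1996). The deterministic samples of Vishkin (1991) apply this idea to the shifts of a string. The winnowing lemmas of Aaronson and Drucker (2014) extend it to real values with a logarithmic loss. Applied to an orbit, they give the existence of a logarithmic-size set with logarithmic loss, for one fixed tolerance. Our procedure builds on this idea. It gives the optimal loss at every exponent $1/t$, handles all tolerances at once, and runs with an NP oracle.

The pairing of $2t-1$ with the exponent $1/t$ is familiar from graph spanners (Althöfer et al., 1993) and embeddings into $\ell_\infty$ (Matoušek, 1996). Our lower bound adapts the girth argument used there, with BCH codes in place of graphs of high girth. An embedding may design its own coordinates, whereas a test set must select among given ones. Without the group no such selection is possible: separating the indicator functions of $N$ points takes $N-1$ inputs.

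Brailovsky et al. (1995) showed that a set which is nearly preserved by *all* elements of a group is close to an invariant set. Section 6 makes no such assumption on the group. In learning theory, Soleymani et al. (2026) recover exact symmetry groups of bounded index from data, and Li (2026) studies teaching sets when the action $x\mapsto gx$ is observed directly.

## 3. Preliminaries

Let $G$ be a group with identity $e$ acting on a set $D$. Both are finite except in Section 4.2, and $|G|\ge2$. Let $\varphi\colon D\to\mathcal L$ be a function into a metric space $(\mathcal L,d)$. We write $\log$ for the base 2 logarithm.

**Definition 1 (Error and deficiency)** *For $U\subseteq D$ and $g\in G$, let*
$$\mathrm{err}_U(g)=\max_{x\in U}d(\varphi(gx),\varphi(x)),$$
*with $\mathrm{err}_\emptyset(g)=0$, and let $\mathrm{err}(g)=\mathrm{err}_D(g)$. An* exception *of $g$ is an input $x$ with $\varphi(gx)\ne\varphi(x)$. The number of exceptions is $\mathrm{def}(g)$.*

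Thus $g$ is an $\epsilon$-approximate invariant when $\mathrm{err}(g)\le\epsilon$, and a deficient invariant when $\mathrm{def}(g)$ is small. Note that $\mathrm{def}(g^{-1})=\mathrm{def}(g)$ and $\mathrm{def}(gh)\le\mathrm{def}(g)+\mathrm{def}(h)$.

**Definition 2 (Test set)** *A set $U\subseteq D$ is a $K$-test set if $\mathrm{err}(g)\le K\cdot\mathrm{err}_U(g)$ for all $g\in G$.*

In the computational problems, $G=S_n$ permutes the coordinates of $D=\{0,1\}^n$. A network is an acyclic circuit with rational weights and biases. Its gates are threshold gates or sigmoid gates $\sigma(u)=1/(1+e^{-u})$, and its outputs are compared in the $\ell_\infty$ norm.

We say that a search or decision problem is in $\mathrm{ZPP}^{\mathrm{NP}}$ if an algorithm with an NP oracle solves it in expected polynomial time and never errs. If such a problem is $\Sigma_2^p$-hard, then $\Sigma_2^p=\Pi_2^p$ and the polynomial hierarchy collapses.

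## 4. A few inputs can test every group element

**Theorem 3** *For every $\varphi$ and every integer $t\ge1$, there is a $(2t-1)$-test set of size at most $\binom{t+1}{2}\left(\lfloor|G|^{1/t}\rfloor+1\right)$.*

**Proof** Let $K=2t-1$. Say that $g$ *violates* $U$ if $\mathrm{err}(g)>K\cdot\mathrm{err}_U(g)$. The natural strategy is to keep adding a worst input for a violator. We add one further step: from time to time, we move the inputs found so far by a random violator.

The procedure takes an integer parameter $M$ and breaks all ties by a fixed rule.

> Start with $U=T=\emptyset$. For rounds $s=1,\dots,t$:
>
> 1. For $i=1,\dots,M$:
>    - If nothing violates $U$, return $U$.
>    - Otherwise select a violator $g_{s,i}$ of $U$ with the largest value of $\mathrm{err}$, and an input $x_{s,i}$ at which $\mathrm{err}(g_{s,i})$ is attained. Add $x_{s,i}$ to both $U$ and $T$.
> 2. Choose $i_s\in[M]$ uniformly and put $h_s=g_{s,i_s}$. Replace $T$ by $h_sT$, and then add all of $T$ to $U$.
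>
> If all $t$ rounds finish, report failure.

Any returned set is a $K$-test set. Since $|T|\le sM$ in round $s$, its size is at most $tM+\sum_{s<t}sM=\binom{t+1}{2}M$. It remains to bound the probability of failure.

**Lemma 4** *The procedure fails with probability at most $|G|/M^t$.*

**Proof** A failing run is determined by $(i_1,\dots,i_t)$ and has probability $M^{-t}$. We show that different failing runs have different products $w=h_t\cdots h_1$.

Take two failing runs, and mark the second with primes. Let $s$ be the first round in which their choices differ, say $i_s<i'_s$. The runs agree up to that choice. Put
$$x=x_{s,i_s},\qquad E=\mathrm{err}(h_s)=d(\varphi(h_sx),\varphi(x)),\qquad y=(h_{s-1}\cdots h_1)^{-1}x .$$

The set $U$ only grows, so the set of violators only shrinks. Hence every element selected after $g_{s,i_s}$, in either run, has error at most $E$. Being a violator, such an element changes $\varphi$ by less than $E/K$ at every input that is in $U$ when it is selected.

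In the first run, consider the points $h_sx,\ h_{s+1}h_sx,\ \dots,\ wy$. Step 2 places each one in $U$ before the element next applied to it is selected. Therefore
$$d(\varphi(wy),\varphi(h_sx))\le (t-s)E/K .$$

In the second run, the same is true of $x,\ h'_sx,\ \dots,\ w'y$. For the first of these steps, $x$ was already in $U$ when $h'_s$ was selected, because $i_s<i'_s$. Therefore
$$d(\varphi(w'y),\varphi(x))<(t-s+1)E/K .$$

Since $2(t-s)+1\le K$, these two distances sum to less than $E$. By the triangle inequality, $\varphi(wy)\ne\varphi(w'y)$, so $w\ne w'$. ■

With $M=\lfloor|G|^{1/t}\rfloor+1$ the failure probability is less than 1, which proves the theorem. ■

### 4.1. The tradeoff is tight

**Theorem 5**

1. *For all $t,m\ge1$, there are a group $G$ of order $2^{tm+1}$, an action of $G$, and a function $\varphi\colon D\to[0,1]$ for which every $K$-test set with $K<2t+1$ has size at least $(|G|/2)^{1/t}$.*
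2. *For every finite group $G$ and integer $k\ge2$, there are a free action of $G$ and a function $\varphi\colon D\to[0,1]$ for which every $K$-test set with $K<k$ has size at least $\lfloor|G|^{1/k}/2\rfloor$.*

**Proof** Let $S\subseteq G$. For $s\in S$, let $|h|_s$ be the least length of a product equal to $h$ whose factors are elements of $S\setminus\{s\}$ or their inverses. Set $|h|_s=\infty$ if there is none. Call $S$ *$k$-independent* if $|s|_s\ge k$ for every $s\in S$.

**Lemma 6** *If $S$ is $k$-independent, then some function on a free $G$-set has no $K$-test set of size less than $|S|$ for any $K<k$.*

**Proof** Let $D=S\times G$ with $g(s,h)=(s,gh)$, and let $\varphi(s,h)=\min(k,|h|_s)/k$. The element $s$ changes $\varphi$ by 1 at $(s,e)$. At any $(s',h)$ with $s'\ne s$, it changes $\varphi$ by at most $1/k$. So a $K$-test set must meet $\{s\}\times G$ for every $s$. ■

For part 1 we use the parity checks of the extended BCH code. Let $\mathbb F=\mathbb F_{2^m}$, let $G=\mathbb F_2\times\mathbb F^t$ under addition, and put
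$$v(a)=(1,a,a^3,\dots,a^{2t-1})\qquad(a\in\mathbb F).$$
The next lemma is the classical BCH bound.

**Lemma 7** *If $A\subseteq\mathbb F$ and $1\le|A|\le2t+1$, then $\sum_{a\in A}v(a)\ne0$.*

**Proof** Suppose the sum is zero. The first coordinate shows that $|A|$ is even, so $|A|\le2t$. Squaring is additive in $\mathbb F$, so $\sum_{a\in A}a^j=0$ for all $0\le j\le2t-1$. This contradicts the invertibility of the Vandermonde matrix of $A$. ■

Thus $\{v(a):a\in\mathbb F\}$ is $(2t+1)$-independent. It has $2^m=(|G|/2)^{1/t}$ elements, which proves part 1.

For part 2, choose $M=\lfloor|G|^{1/k}/2\rfloor$ elements independently and uniformly. Any $M-1$ of them and their inverses have at most $(2M)^{k-1}$ products of length less than $k$. So the probability that some chosen element is such a product of the others is at most $M(2M)^{k-1}/|G|\le1/2$. Otherwise the chosen elements are distinct and $k$-independent. ■

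Consider $S_n$ permuting real inputs. Theorem 3 gives test sets of polynomial size with $K=cn$, for any constant $c>0$. Since $[0,1]^n$ contains arbitrarily many free orbits, part 2 shows that polynomial size requires $K=\Omega(n)$.

### 4.2. Rotations can also be tested

**Theorem 8** *Let $\varphi$ be $\lambda$-Lipschitz on the Euclidean unit ball of $\mathbb R^n$. Let $\eta>0$, let $t\ge1$ be an integer, and put $N=(1+2\lambda/\eta)^{n^2}$. There is a set $U$ of at most $\binom{t+1}{2}(\lfloor N^{1/t}\rfloor+1)$ inputs such that every orthogonal matrix $g$ satisfies*
$$\mathrm{err}(g)\le(2t-1)\,\mathrm{err}_U(g)+\eta .$$

**Proof** Run the same procedure, but call $g$ a violator if $\mathrm{err}(g)\ge K\cdot\mathrm{err}_U(g)+\eta$. The required maxima exist by compactness.

In the proof of Lemma 4, each step now changes $\varphi$ by at most $(E-\eta)/K$. Hence $d(\varphi(wy),\varphi(w'y))\ge\eta$, and so $\|w-w'\|\ge\eta/\lambda$ in operator norm. By comparing volumes, the unit ball of an $n^2$-dimensional normed space contains at most $N$ points with this separation. The failure probability is therefore at most $N/M^t$, which is less than 1 for $M=\lfloor N^{1/t}\rfloor+1$. ■

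## 5. Finding an approximate invariant has a threshold

We add an approximation factor $K=K(n)$ to the problem of Ensign et al.

**Problem 5.1 ($K$-APPROXFINDP)**

***Input:*** *A sigmoid network $\varphi$ on $n$ input bits, and a rational $\epsilon>0$ in binary.*

***Output:*** *A permutation $\pi\ne e$ with $\mathrm{err}(\pi)\le K\epsilon$, or* DNE. *The answer* DNE *is allowed only if no $\pi\ne e$ has $\mathrm{err}(\pi)\le\epsilon$.*

Their problem $\text{APPROXFINDP}_\epsilon$, with the identity excluded, is the case where $K=1$ and $\epsilon$ is fixed.

### 5.1. A linear factor needs only an NP oracle

**Lemma 9** *Let $G=S_n$. Suppose that $D$ consists of strings of polynomial length, and that membership in $D$ and the action are computable in polynomial time. Suppose also that the distances $d(\varphi(x),\varphi(y))$ are polynomial-time computable multiples of $2^{-b}$, for a polynomially bounded $b$. If $M^t\ge2|G|$, then a $(2t-1)$-test set of size at most $\binom{t+1}{2}M$ can be found without error, using an NP oracle, in expected time polynomial in the input size, $t$ and $M$.*

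**Proof** Given $U$ as a list, we can check in polynomial time whether a pair $(g,x)$ satisfies
$$d(\varphi(gx),\varphi(x))>(2t-1)\,\mathrm{err}_U(g).$$
One NP query decides whether such a pair exists, that is, whether $U$ has a violator. Binary search and prefix search then find the first such pair that maximizes the left side. This pair consists of a violator of largest error and an input attaining that error.

So we can run the procedure of Theorem 3, restarting it on failure. By Lemma 4, the expected number of runs is at most 2. ■

**Theorem 10** *For integers $1\le t\le n$, the problem $2t$-APPROXFINDP can be solved without error, using an NP oracle, in expected time $n^{O(n/t)}$ times a polynomial in the input size. In particular, for every constant $c>0$, the problem $cn$-APPROXFINDP (for $n\ge 2/c$) is in $\mathrm{ZPP}^{\mathrm{NP}}$.*

**Proof** Put $\gamma=\epsilon/(4t)$. Let $\tilde\varphi$ be a fixed-precision evaluation of $\varphi$ that is within $\gamma$ of it on every input (Appendix A). The error $\widetilde{\mathrm{err}}$ defined by $\tilde\varphi$ differs from $\mathrm{err}$ by at most $2\gamma$.

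Apply Lemma 9 to $\tilde\varphi$ with $M=2n^{\lceil n/t\rceil}$ to get a test set $U$. Then use the oracle to search for $\pi\ne e$ with $\widetilde{\mathrm{err}}_U(\pi)\le\epsilon+2\gamma$. Every nontrivial $\epsilon$-approximate invariant qualifies, so if the search finds nothing we return DNE. Otherwise we return $\pi$, which satisfies
$$\mathrm{err}(\pi)\le(2t-1)(\epsilon+2\gamma)+2\gamma=2t\epsilon .$$
For the last claim, take $t=\min(n,\lfloor cn/2\rfloor)$. ■

### 5.2. Smaller factors are hard for the second level

We now turn the lower bound of Section 4.1 into a reduction. In that example, the large error of $v(a)$ is visible only on inputs that name $a$. We let the network decide whether those inputs are active.

**Theorem 11** *Fix $\delta\in(0,1)$. For sigmoid networks with $n$ input bits and one output, it is $\Sigma_2^p$-hard under deterministic many-one reductions to distinguish the following cases.*

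- *YES: some $\pi\ne e$ has $\mathrm{err}(\pi)\le n^{-1+\delta}$.*
- *NO: every $\pi\ne e$ has $\mathrm{err}(\pi)\ge1-1/n$.*

**Proof** We reduce from deciding $\exists a\,\forall z\,\psi(a,z)$, where $\psi$ is a Boolean formula and $a,z\in\{0,1\}^m$. By padding, we may assume that $m$ is large. Fix a positive integer $c$ with $1/(c+1)<\delta$, and put
$$t=m^c,\qquad r=tm+1,\qquad n=2m+2r .$$
Identify $\{0,1\}^m$ with $\mathbb F=\mathbb F_{2^m}$, which can be constructed in deterministic polynomial time (Shoup, 1990). Regard the vectors $v(a)$ of Section 4.1 as elements of $\mathbb F_2^r$.

Call $h\in\mathbb F_2^r$ *decodable* if $h=\sum_{a\in A}v(a)$ for some set $A$ with $|A|\le t$. This set $A=A(h)$ is unique by Lemma 7. Define
$$B_a(h)=\begin{cases}t-|A(h)|&\text{if $h$ is decodable and $a\notin A(h)$,}\\0&\text{otherwise.}\end{cases}$$

**Lemma 12** *The value $B_a(h)$ is computable in deterministic time $\mathrm{poly}(m,t)$, and:*

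1. *$B_a(0)=t$ for every $a$;*
2. *for every $h\ne0$ there is an $a$ with $B_a(h)=0$;*
3. *if $b\ne a$, then $|B_a(h+v(b))-B_a(h)|\le1$ for every $h$.*

**Proof** We use syndrome decoding of BCH codes. Given $p_1,p_3,\dots,p_{2t-1}\in\mathbb F$, it finds a set of at most $t$ nonzero elements with these power sums, or determines that none exists, in deterministic time $\mathrm{poly}(m,t)$. It consists of the Berlekamp–Massey algorithm (Massey, 1969) followed by root finding in characteristic 2 (Berlekamp, 1970); see also Dodis et al. (2008). The first coordinate of $h$ then determines whether $0$ must be added to the set. This decides whether $h$ is decodable and finds $A(h)$.

Part 1 holds because $A(0)=\emptyset$. For part 2, take $a\in A(h)$ if $h$ is decodable, and any $a$ otherwise. For part 3, the uniqueness of $A(h)$ gives $B_a(h)=\max(0,\,t-|h|_{v(a)})$, and adding $v(b)$ changes this by at most 1. ■

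**The inputs.** The first $2m$ input bits hold $a$ and $z$, and the rest form $r$ pairs. An input is *well formed* if each pair contains exactly one 1. We write it as $(a,z,h)$, where pair $j$ holds $(h_j,1-h_j)$.

For $u\in\mathbb F_2^r$, the *translation* $\tau_u\in S_n$ swaps the two bits of pair $j$ whenever $u_j=1$. It sends $(a,z,h)$ to $(a,z,h+u)$.

To exclude other permutations, we use a graph $\Gamma$ on the $n$ positions. Arrange the positions in a sequence of blocks: first the $2m$ single bits, then the $r$ pairs. Join two positions when they lie in consecutive blocks. The first position is the only vertex of degree 1, and the blocks are the distance classes from it. So every automorphism preserves every block, and the automorphisms of $\Gamma$ are exactly the translations.

**The function.** Define $f\colon\{0,1\}^n\to\{0,\dots,t\}$ by
$$f(x)=\begin{cases}t&\text{if $x$ is the indicator vector of an edge of $\Gamma$,}\\B_a(h)&\text{if $x=(a,z,h)$ is well formed and $\psi(a,z)$ is false,}\\0&\text{otherwise.}\end{cases}$$
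The first two cases are disjoint, since a well-formed input has at least $r\ge3$ ones.

**Suppose some $b$ satisfies $\forall z\,\psi(b,z)$.** Let $\pi=\tau_{v(b)}\ne e$. It preserves both edges and well-formedness, so it preserves $f$ on inputs that are not well formed. Now consider $(a,z,h)$. If $\psi(a,z)$ is true, then $f$ is 0 before and after applying $\pi$. If it is false, then $a\ne b$ and Lemma 12(3) applies. Hence $|f(\pi x)-f(x)|\le1$ for all $x$.

**Suppose there is no such $b$.** We show that every $\pi\ne e$ has an input with $f(x)=t$ and $f(\pi x)=0$. If $\pi$ is not a translation, it maps some edge to a non-edge, and we take the indicator vector of that edge. If $\pi=\tau_u$ with $u\ne0$, choose $a$ with $B_a(u)=0$, choose $z$ with $\psi(a,z)$ false, and take $x=(a,z,0)$.

**The network.** Let $\Lambda=\lceil\log n\rceil+2$. By Lemma 12, we can build a Boolean circuit for $f$ in polynomial time. Appendix A converts it into a sigmoid network $\varphi$ with
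$$\bigl|\varphi(x)-\sigma\bigl(\Lambda(2f(x)/t-1)\bigr)\bigr|\le\frac1{4n}\qquad\text{for all }x. \tag{1}$$

We have $\sigma(-\Lambda)=1-\sigma(\Lambda)\le1/(4n)$. So if the sentence is false, every $\pi\ne e$ has error at least $1-1/n$.

If the sentence is true, we use that $\sigma$ is $\frac14$-Lipschitz to get
$$\mathrm{err}(\tau_{v(b)})\le\frac{\Lambda}{2t}+\frac1{2n}\le\frac\Lambda t .$$
Since $n\le6m^{c+1}$, we have $t\ge(n/6)^{1-1/(c+1)}$. Thus $\Lambda/t\le n^{-1+\delta}$ for large $m$. ■

**Corollary 13**

1. *$\text{APPROXFINDP}_\epsilon$ is $\Sigma_2^p$-hard for every fixed $\epsilon\in(0,1)$.*
2. *$n^{1-\delta}$-APPROXFINDP is $\Sigma_2^p$-hard for every fixed $\delta\in(0,1)$.*
3. *Fix $\alpha>0$. For $n\ge6$, distinguishing $\min_{\pi\ne e}\mathrm{err}(\pi)\le n^{-\alpha}$ from $\min_{\pi\ne e}\mathrm{err}(\pi)\ge1/2$ is $\Sigma_2^p$-hard if $\alpha<1$, and is in $\mathrm{ZPP}^{\mathrm{NP}}$ if $\alpha\ge1$.*

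**Proof** Part 1 and the hardness in part 3 follow from Theorem 11 for large $n$. For part 2, apply Theorem 11 with $\delta/2$, and take a rational $\epsilon$ between $n^{-1+\delta/2}$ and twice that value. For large $n$, a solver must return a permutation in the YES case and DNE in the NO case. The upper bound in part 3 is Theorem 10 with $\epsilon=1/n$ and $c=1/3$. ■

For factors $n^{1-o(1)}$, Theorem 10 takes subexponential time. So part 2 cannot extend to those factors unless all of $\Sigma_2^p$ has zero-error subexponential algorithms with an NP oracle.

## 6. Deficient invariants are easier to find

Ensign et al. suggested that the exceptions of a deficient invariant might simply be mislabeled inputs. In their definition, each invariant has its own exceptions. We show that a single small set is involved in all of them.

Say that $Q\subseteq D$ *covers* an exception $x$ of $g$ if $x\in Q$ or $gx\in Q$. Let $\mathrm{def}_Q(g)$ be the number of exceptions of $g$ that $Q$ covers. It can be computed with $O(|Q|)$ evaluations of $\varphi$. Throughout this section, $q\ge1$ is an integer.

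**Theorem 14** *There is a set of at most $16q(\log|G|+2)$ inputs that covers every exception of every $g$ with $\mathrm{def}(g)\le q$. For some actions of arbitrarily large groups, $\lfloor q/2\rfloor\log|G|$ inputs are necessary.*

**Proof** We first bound the number of disjoint exceptions.

**Lemma 15** *Let $g_1,\dots,g_m\in G$, with repetitions allowed, satisfy $\mathrm{def}(g_i)\le q$. Let $x_i$ be an exception of $g_i$, and suppose that the pairs $\{x_i,g_ix_i\}$ are disjoint. Then $m\le8q(\log|G|+2)$.*

**Proof** Put $L=\lfloor\frac12\log|G|\rfloor+1$. It suffices to rule out $m\ge16qL$. We show that in that case a random product would reveal more than $\log|G|$ bits about its factors.

Choose $i_1,\dots,i_L\in[m]$ independently and uniformly, and let $w=g_{i_L}\cdots g_{i_1}$. Fix $k$ and write $w=v\,g_{i_k}u$, where $u=g_{i_{k-1}}\cdots g_{i_1}$. The pair $(u,v)$ is independent of $i_k$, and $\mathrm{def}(u^{-1})+\mathrm{def}(v)\le qL\le m/16$.

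The points $x_i$ are distinct, and so are the points $g_ix_i$. Hence, with probability at least $15/16$, the point $x_{i_k}$ is not an exception of $u^{-1}$ and the point $g_{i_k}x_{i_k}$ is not an exception of $v$. In that event,
$$\varphi(u^{-1}x_{i_k})=\varphi(x_{i_k})\ne\varphi(g_{i_k}x_{i_k})=\varphi(wu^{-1}x_{i_k}).$$
So with probability at least $15/16$, the index $i_k$ belongs to
$$J=\{i: u^{-1}x_i\text{ is an exception of }w\}.$$

The set $J$ is determined by $w,i_1,\dots,i_{k-1}$, and $|J|\le\mathrm{def}(w)\le qL\le m/16$. Conditioning on whether $i_k\in J$ bounds the Shannon entropy:
$$H(i_k\mid w,i_1,\dots,i_{k-1})\le1+\log m-4\cdot\tfrac{15}{16}\le\log m-2 .$$
By the chain rule,
$$L\log m=H(i_1,\dots,i_L)\le H(w)+L(\log m-2).$$
Thus $2L\le H(w)\le\log|G|$, contradicting the choice of $L$. ■

Now start with $Q=\emptyset$. While some $g$ with $\mathrm{def}(g)\le q$ has an uncovered exception $x$, add $x$ and $gx$ to $Q$. The added pairs are disjoint, so Lemma 15 gives the upper bound.

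For the lower bound, let $G=\mathbb F_2^r$ act on $[r]\times[\lfloor q/2\rfloor]\times\mathbb F_2$ by $g(j,l,b)=(j,l,b+g_j)$, and let $\varphi(j,l,b)=b$. Each standard basis vector has at most $q$ exceptions. Covering all of them takes one input for each pair $(j,l)$. ■

Relabeling this set need not make the invariants exact. If $\varphi$ is the indicator of half a cycle, the unit shift has two exceptions, yet $\varphi$ is far from every shift-invariant function.

### 6.1. Deficiency can be tested exactly

**Problem 6.1 (DEFICIENTFINDP)**

***Input:*** *A threshold network $\varphi$ on $n$ input bits, and $q$ in unary.*

***Output:*** *A permutation $\pi\ne e$ with $\mathrm{def}(\pi)\le q$, or* DNE *if there is none.*

Theorem 14 alone does not give a test, since an element with many exceptions might look good on the covering set. We use Theorem 3 to expose those elements first.

**Theorem 16** *There is a set $Q$ of $O(q\log^3|G|)$ inputs such that*
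$$\min(\mathrm{def}_Q(g),\,q+1)=\min(\mathrm{def}(g),\,q+1)\qquad\text{for all }g\in G .$$
*For a threshold network and $q$ in unary, such a set can be found in $\mathrm{ZPP}^{\mathrm{NP}}$. Consequently,* DEFICIENTFINDP *is in $\mathrm{ZPP}^{\mathrm{NP}}$.*

**Proof** Put $t=\lceil\log|G|\rceil+1$, $K=2t-1$ and $R=Kq+1$. If $|D|<R$, take $Q=D$.

Otherwise, let $G$ act coordinatewise on the set $D'$ of $R$-tuples of distinct inputs. Let $\varphi'$ apply $\varphi$ to each coordinate, and give $\mathcal L^R$ the Hamming metric. The error of $g$ for $\varphi'$ is exactly $\min(\mathrm{def}(g),R)$.

By Theorem 3, $\varphi'$ has a $K$-test set of at most $t(t+1)$ tuples. Let $U$ be the set of their entries, so that $|U|=O(q\log^3|G|)$. If $\mathrm{def}_U(g)\le q$, then $g$ changes at most $q$ labels in each test tuple. Then $\min(\mathrm{def}(g),R)\le Kq<R$. We have shown that
$$\mathrm{def}_U(g)\le q\quad\Longrightarrow\quad\mathrm{def}(g)\le Kq. \tag{2}$$

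Start with $Q=U$. While some $g$ has $\mathrm{def}_Q(g)\le q$ and an uncovered exception $x$, add $x$ and $gx$ to $Q$. By (2), every such $g$ has $\mathrm{def}(g)\le Kq$. The added pairs are disjoint, so Lemma 15 stops the process within $8Kq(\log|G|+2)$ steps. At the end, $\mathrm{def}_Q(g)\le q$ implies $\mathrm{def}_Q(g)=\mathrm{def}(g)$. Since $\mathrm{def}_Q(g)\le\mathrm{def}(g)$ always holds, the identity follows.

For a threshold network, Lemma 9 with $M=2$ finds the test set for $\varphi'$. Each later step is an NP search for a pair $(g,x)$. A final NP search for $\pi\ne e$ with $\mathrm{def}_Q(\pi)\le q$ solves DEFICIENTFINDP. ■

If we accept a constant factor, the size need not depend on $q$. Compare this with Theorem 5, where a constant factor costs a power of $|G|$.

**Corollary 17** *For every $q$, there is a set $S$ of $O(\log^4|G|)$ inputs such that, for all $g\in G$, the labels of $x$, $gx$ and $g^{-1}x$ for $x\in S$ distinguish $\mathrm{def}(g)\le q$ from $\mathrm{def}(g)\ge3q$.*

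**Proof** Take $Q$ from Theorem 16 with parameter $3q$. Let $c_g(x)\in\{0,1,2\}$ count how many of $\varphi(gx)$ and $\varphi(g^{-1}x)$ differ from $\varphi(x)$. The sum $\sum_{x\in Q}c_g(x)$ lies between $\mathrm{def}_Q(g)$ and $2\,\mathrm{def}_Q(g)$. So it is at most $2q$ in the first case and at least $3q$ in the second.

Keep each point of $Q$ independently with probability $p=\min(1,C\log|G|/q)$, and compare the sum over the kept points with $2.5pq$. For a large constant $C$, Chernoff and union bounds show that this is correct for all $g$ in the two cases with probability greater than $1/2$. By Markov's inequality, at most $2p|Q|=O(\log^4|G|)$ points are kept with probability at least $1/2$. Some sample therefore has both properties. ■

## 7. Conclusions and Future Work

Every network on $n$ inputs has a polynomial-size test set that measures the error of every permutation within a factor $n$, and a randomized algorithm with an NP oracle can find it. For any smaller power of $n$, finding an approximate invariant is $\Sigma_2^p$-hard. Counting exceptions avoids this difficulty, because deficiency can be tested exactly on a small set.

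Some gaps remain. For real inputs, the best factor achievable by test sets of polynomial size is $\Theta(n)$. On the Boolean cube, encoding the BCH example by pairs of bits gives only $\Omega(n/\log n)$, and we do not know whether the logarithm can be removed. We also do not know whether the set in Theorem 16 can have size $O(q\log|G|)$. Finally, our hard networks contain a BCH decoder. Does the threshold stay at $n$ for networks of constant depth?

## Appendix A. Computing with Sigmoid Gates

### A.1. Evaluation for Theorem 10

The sigmoid of a rational number can be computed to $b$ bits in polynomial time. If the argument has absolute value greater than $b+2$, we return 0 or 1. Otherwise we use the exponential series.

Suppose the network has $s$ gates, and let $W\ge1$ bound the sum of the absolute incoming weights at every gate. Evaluate the gates in order, each to accuracy $2^{-b}$. By induction, every value has error at most $(W+1)^s2^{-b}$. So accuracy $\gamma$ needs a number of bits polynomial in the size of the network and $\log(1/\gamma)$.

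### A.2. The network for Theorem 11

Build a circuit of NAND gates whose outputs $y_1,\dots,y_t$ give $f$ in unary, so that $\sum_jy_j=f(x)$. Put $\beta=1/(2n\Lambda)\le1/8$ and $W=2\lceil\log(1/\beta)\rceil$. Replace each NAND gate with inputs $u,v$ by the gate $\sigma(W(3-2u-2v))$.

If $u$ and $v$ are within $\beta$ of their Boolean values, then $3-2u-2v$ has the correct sign and absolute value at least $1/2$. The new gate is then within $e^{-W/2}\le\beta$ of its Boolean value. By induction, each simulated output $\tilde y_j$ is within $\beta$ of $y_j$.

The output gate is
$$\varphi(x)=\sigma\Bigl(\frac{2\Lambda}{t}\sum_{j=1}^t\tilde y_j-\Lambda\Bigr).$$
Its argument is within $2\Lambda\beta$ of $\Lambda(2f(x)/t-1)$. Since $\sigma$ is $\frac14$-Lipschitz, the output error is at most $\Lambda\beta/2=1/(4n)$, which is (1). ■
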